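\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\dra}{\mathrm{DRA}}

\title{Credibility under Public Broadcast via a Pointwise Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sale of one item to $n$ buyers with i.i.d.\ values, given ideal cryptographic commitments and a censorship-resistant broadcast channel. Chitra, Ferreira, and Kulkarni proved that, with enough collateral, the deferred revelation auction is credible for $\alpha$-strongly regular values, for every $\alpha>0$. We give a short proof from one pointwise bound on the auctioneer's revenue and the optimality of Myerson's reserve price. Strong regularity enters only to make the mean finite, so the theorem extends to all regular distributions with finite mean. A separate calculation recovers the original collateral and, for fixed $\alpha\in(0,1)$, lowers its growth from $n^{(1-\alpha)/\alpha}$ to $n^{1-\alpha}$, which is the right order for Pareto values.
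\end{abstract}

\section{Introduction}

A second-price auction rewards truthful buyers, but it does not reward an honest auctioneer. If the bids are \$20 and \$8, an auctioneer who sees them can invent a bid of \$19 and collect \$11 more without the winner noticing. Akbarpour and Li~\cite{AL} call an auction \emph{credible} if no undetectable deviation raises the auctioneer's expected revenue. In their model, an optimal auction that is both credible and strategyproof must be an ascending auction, and so may need many rounds.

Cryptography can cut the number of rounds to two. In the \emph{deferred revelation auction} ($\dra$) of Ferreira and Weinberg~\cite{FW}, buyers first commit to their bids and then open them, and a bidder who fails to open pays a fine. When all messages pass through the auctioneer, a suitable fine makes this auction credible for $\alpha$-strongly regular values with $\alpha\ge1$. For $\alpha<1$ there may be no such fine. Chitra, Ferreira, and Kulkarni~\cite[Theorem 4.3]{CFK} showed that broadcasting the messages restores credibility for every $\alpha>0$.

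This paper gives a simpler proof of their theorem. We keep their model: one item, $n$ buyers with i.i.d.\ values, ideal commitments, and a broadcast channel that the auctioneer cannot censor. We prove the following.

\begin{itemize}
\item \textbf{Theorem~\ref{thm:main}.} Suppose values are $\alpha$-strongly regular for some $\alpha>0$ or, more generally, regular with finite mean. Then $\dra$ with public broadcast and sufficiently large collateral is credible, strategyproof, and revenue optimal.

\item \textbf{Propositions~\ref{prop:upper} and~\ref{prop:lower}.} For $\alpha$-strongly regular values with $\alpha\in(0,1)$ and Myerson reserve $r$, collateral $O_\alpha(r\,n^{1-\alpha})$ suffices. Pareto values require collateral of this order as $n$ grows.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{CFK}. We take from it the auction, the fact that false bids are independent of real ones, and the division into two cases according to whether the highest false bid exceeds the collateral. Our low case is in substance its Lemma 4.1. Controlling the gain from withheld bids by a tail of the value distribution goes back to \cite{FW}, which obtains credibility for one strongly regular buyer (Proposition 4.1) and approximate credibility for several (Theorem 4.2).

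Ganesh and Zhang~\cite{GZ} extend the theorem of \cite{CFK} to matroid constraints and non-identical buyers, neither of which we treat. Their method compares each buyer's payment with virtual surplus, separately above and below that buyer's critical bid. Essaidi, Ferreira, and Weinberg~\cite{EFW} handle arbitrary distributions with a different auction, whose number of rounds is bounded only in expectation. To our knowledge, the finite-mean statement and the order $n^{1-\alpha}$ are new.

\subsection{Technical overview}

Let $f$ be the collateral, $V$ the highest real value, and $t$ the larger of the reserve and the highest false bid. To sell when $V<t$, the auctioneer must withhold a bid and forfeit $f$. Revenue is therefore positive only if $V\ge\min\{t,f\}$. If $t\le f$, the auctioneer earns no more than in a second-price auction with reserve $t$. If $t>f$, the auctioneer earns nothing unless $V\ge f$. For large $f$ this event is so rare that collecting all of $V$ on it is worth less than being honest.

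The saving is in this last step. When $t>f$, the proof in \cite{CFK} splits the revenue again, by whether a real buyer beats every false bid. It converts both parts to virtual welfare and arranges for two terms to cancel, using three lemmas on strongly regular distributions. It handles $\alpha\ge1$ by a separate reduction to the main theorem of \cite{FW}. Bounding the \emph{whole} revenue by $V\cdot\ind{V\ge f}$ removes the second split, the cancellation, the quantitative tail estimates, and the reduction. The only outside result we use is Myerson's theorem.

\subsection{Paper organization}

\S\ref{sec:prelim} and \S\ref{sec:dra} describe the model and the auction. \S\ref{sec:main} proves the main theorem. The later sections are complements on which that proof does not depend: \S\ref{sec:collateral} computes the collateral, and \S\ref{sec:private} verifies the known separation from private communication. \S\ref{sec:conclusion} concludes.

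\section{Preliminaries}\label{sec:prelim}

One item is offered to $n\ge1$ buyers with quasilinear utilities. Their values $\vec v=(v_1,\dots,v_n)$ are drawn independently from a known distribution $D$, which has CDF $F$ and a positive density $F'$ on an interval of $[0,\infty)$. We write $S=1-F$. The highest and second-highest values are $V$ and $V_2$, with $V_2=0$ if $n=1$.

\begin{definition}[Strategyproof/Safe/Credible]
An auction is \emph{strategyproof} if the buyers' prescribed strategies form an ex-post Nash equilibrium. A deviation by the auctioneer is \emph{safe} if everything each buyer observes, including their own allocation and transfers, is consistent with an honest execution against some number of opponents playing some strategies. The auction is \emph{credible} if, when buyers play as prescribed, no safe deviation has higher expected revenue than honest execution. Revenue is net of any collateral the auctioneer forfeits.
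\end{definition}

\subsection{Virtual values}

The \emph{virtual value} of a point $x$ in the support is $\varphi(x)=x-S(x)/F'(x)$, so that $(xS(x))'=-\varphi(x)F'(x)$. Following Cole and Roughgarden~\cite{CR}, $D$ is \emph{$\alpha$-strongly regular} if $\varphi(x)-\alpha x$ is non-decreasing. It is \emph{regular} if this holds for $\alpha=0$. The \emph{Myerson reserve} is $r=\inf\{x:\varphi(x)\ge0\}$. For the distributions we consider, $r$ maximizes $xS(x)$ and $0<r<\infty$. If $D$ is $\alpha$-strongly regular, then
\begin{equation}\label{eq:sr}
\varphi(x)\ge\alpha(x-r)\qquad\text{for all $x>r$ in the support.}
\end{equation}
The revenue of the second-price auction with reserve $t$ is
\[
P_t=\max\{t,V_2\}\cdot\ind{V\ge t}.
\]

\begin{theorem}[Myerson~\cite{M}]\label{thm:myerson}
Let $D$ be regular with finite mean. No strategyproof, individually rational auction has expected revenue above $\rev(D^n):=\E[P_r]$. In particular, $\E[P_t]\le\rev(D^n)$ for every $t$. Moreover, $\E[P_t]=\E[\varphi(V)\ind{V\ge t}]$ for $t\ge r$.
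\end{theorem}

The last identity is used only in \S\ref{sec:collateral}.

\section{The Deferred Revelation Auction over a Broadcast Channel}\label{sec:dra}

A broadcast message reaches all participants at once. The auctioneer may add messages under false identities but cannot delete, delay, or alter anyone else's. As in earlier work, we idealize the cryptography (compare \cite[Definition 2.4]{FW} and \cite[\S3]{CFK}).

\begin{definition}[Ideal Commitments]
Commitments are \emph{perfectly hiding}: their distribution does not depend on their content. They are also \emph{binding and non-malleable}: whoever posts a commitment chooses its content at that moment, cannot obtain it by copying or transforming another party's commitment, and can later open it only to that content.
\end{definition}

\begin{definition}[$\dra(f)$ with Public Broadcast~\cite{CFK}]
Let $f=f(n,D)\ge0$ be the collateral.
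\begin{itemize}
\item \textbf{Commitment phase.} Every buyer deposits $f$ and broadcasts a commitment to their value. The auctioneer then publicly closes the phase.
\item \textbf{Revelation phase.} Every buyer broadcasts the opening of their commitment. The auctioneer then publicly closes the phase.
\item \textbf{Resolution phase.} The highest opened bid, with ties broken in a fixed order, wins if it exceeds $r$. The price is the maximum of $r$ and the other opened bids. Bidders who opened recover their deposits. All other deposits go to the bidder with the highest opened bid.
\end{itemize}
\end{definition}

\noindent\textbf{Safe deviations.} A real buyer would notice being cut off before committing or opening, so under a safe deviation all real bids are opened. Every buyer can also compute the resolution from the public transcript, so the auctioneer must follow it. What remains open to the auctioneer is to commit to finitely many \emph{false bids}, possibly at random, and to \emph{withhold} any of them after seeing $\vec v$. A commitment that cannot be opened counts as a withheld bid of zero.

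For a safe deviation, let $R$ be the realized revenue, and let $t$ be the maximum of $r$ and all false bids, whether opened or withheld.

\begin{observation}\label{obs:safe}
The random variable $t$ is independent of $\vec v$. If no real buyer wins, then $R\le0$. If a real buyer wins, then
\begin{enumerate}
\item[(a)] $R\le V$ and $R\le\max\{t,V_2\}$;
\item[(b)] $R\le V-f$ whenever $V<t$.
\end{enumerate}
\end{observation}

\begin{proof}
False bids are fixed before the commitment phase closes. Until then the auctioneer sees only hiding commitments, which are independent of $\vec v$.

Real buyers recover their deposits, so the only income is the price paid by a real winner. That winner bids $V$, and the pricing rule gives (a). If $V<t$, then $t>V>r$, so $t$ is a false bid. It was withheld, since otherwise $V$ would have lost. Its deposit therefore goes to the winner, which gives (b).
\end{proof}

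\section{DRA with Public Broadcast is Credible for Regular Distributions with Finite Mean}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $D$ be $\alpha$-strongly regular for some $\alpha>0$ or, more generally, regular with finite mean. For each $n\ge1$, all sufficiently large $f$ satisfy
\begin{equation}\label{eq:choice}
\E\big[V\cdot\ind{V\ge f}\big]\le\rev(D^n).
\end{equation}
For every $f$ satisfying \eqref{eq:choice}, $\dra(f)$ with public broadcast is credible, strategyproof, and revenue optimal.
\end{theorem}

\begin{proof}
\emph{Choice of collateral.} Strong regularity implies a finite mean, because \eqref{eq:sr} and $(xS)'=-\varphi F'$ give
\[
\alpha\,\E[(v_1-r)^+]\le\int_r^\infty\varphi\,dF\le rS(r).
\]
Thus $\E[V]\le n\,\E[v_1]<\infty$, and the left side of \eqref{eq:choice} tends to $0$ as $f\to\infty$. The right side is a positive constant.

\medskip\noindent
\emph{Credibility.} Fix a safe deviation. By Observation~\ref{obs:safe}, $R\le0$ whenever $V$ is below both $t$ and $f$. Together with part (a), this gives the pointwise bound
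\[
R\le
\begin{cases}
\max\{t,V_2\}\cdot\ind{V\ge t}=P_t & \text{if } t\le f,\\[2pt]
V\cdot\ind{V\ge f} & \text{if } t>f.
\end{cases}
\]
Condition on $t$, which does not change the distribution of $\vec v$. The first expression has expectation at most $\rev(D^n)$ by Theorem~\ref{thm:myerson}, and the second by \eqref{eq:choice}. Hence $\E[R]\le\rev(D^n)$. Honest execution is the second-price auction with reserve $r$ and earns exactly $\rev(D^n)$, so the auction is credible and optimal.

\medskip\noindent
\emph{Strategyproofness.} Against truthful opponents, a buyer either opens some bid and gets its second-price outcome, or withholds it and gets utility at most zero. Neither is better than bidding truthfully.
\end{proof}

This completes the proof of \cite[Theorem 4.3]{CFK}. The finite-mean hypothesis cannot simply be deleted, since there is a regular distribution for which no collateral suffices~\cite[Theorem 6.2]{CFK}.

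\section{Collateral for Strongly Regular Distributions}\label{sec:collateral}

We now make the collateral explicit. Part (i) below and the first term of the minimum in part (ii) are the amounts in \cite{CFK}, where (i) is inherited from \cite{FW}. The second term is smaller for large $n$.

\begin{proposition}\label{prop:upper}
Let $D$ be $\alpha$-strongly regular. Then $\dra(f)$ with public broadcast is credible in each of the following cases:
\begin{enumerate}
\item[(i)] $\alpha\ge1$ and $f\ge r$;
\item[(ii)] $0<\alpha<1$ and
\[
f\ge Cr\min\Big\{n^{\gamma},\ \frac{2^\gamma n^{1-\alpha}}{1-\alpha}\Big\},
\quad\text{where }\gamma=\frac{1-\alpha}{\alpha}\text{ and }C=\alpha^{-\gamma}(1-\alpha)^{-1/\alpha}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:sr}, $\max\{0,V-f\}\le\varphi(V)$ when $V>r$. Observation~\ref{obs:safe} then gives $R\le P_t+\varphi(V)\ind{r<V<t}$. Conditioned on $t$, the right side has expectation $\rev(D^n)$ by Theorem~\ref{thm:myerson}.

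(ii) We check \eqref{eq:choice} with a standard hazard-rate estimate (compare \cite[Lemma 7.2]{FW}). Fix $p\ge r$. For $x>p$ in the support, \eqref{eq:sr} gives $S(x)/F'(x)=x-\varphi(x)\le\alpha p+(1-\alpha)x$. Integrating $F'/S$ from $p$ to $x$ yields
\begin{equation}\label{eq:tail}
S(x)\le S(p)\Big(\alpha+\frac{(1-\alpha)x}{p}\Big)^{-\frac1{1-\alpha}}
\le S(p)\Big(\frac{(1-\alpha)x}{p}\Big)^{-\frac1{1-\alpha}}
\qquad(x\ge p),
\end{equation}
which also holds trivially where $S$ vanishes. So for $f\ge p$,
\begin{equation}\label{eq:moment}
\E\big[V\cdot\ind{V\ge f}\big]
\le n\Big(fS(f)+\int_f^\infty S(x)\,dx\Big)
\le n\,pS(p)\Big(\frac{Cp}{f}\Big)^{1/\gamma}.
\end{equation}
We use two choices of $p$. In both, $f\ge p$ because $C\ge1$.

First take $p=r$ and $f\ge Crn^\gamma$. Then \eqref{eq:moment} is at most $rS(r)\le\rev(D^n)$.

Next take $p=rn^{1-\alpha}/(1-\alpha)$ and $f\ge2^\gamma Cp$. Then \eqref{eq:moment} is at most $npS(p)/2$. Applying \eqref{eq:tail} from $r$ to $p$ shows that $nS(p)\le1$. By inclusion--exclusion,
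\[
\rev(D^n)\ge\E[P_p]\ge p\Pr[V\ge p]\ge p\Big(nS(p)-\tfrac12\big(nS(p)\big)^2\Big)\ge\tfrac12\,npS(p).\qedhere
\]
\end{proof}

For $\alpha\in(0,1)$, let $D_\alpha$ be the Pareto distribution with $S(x)=x^{-k}$ on $[1,\infty)$, where $k=1/(1-\alpha)$. It has $\varphi(x)=\alpha x$, so it is $\alpha$-strongly regular with $r=1$.

\begin{proposition}\label{prop:lower}
Fix $\alpha\in(0,1)$ and let values be drawn from $D_\alpha$. For all sufficiently large $n$, $\dra(f)$ with public broadcast is not credible if $f\le\frac13e^{-2^k}n^{1-\alpha}$.
\end{proposition}

\begin{proof}
The auctioneer commits to one false bid $t=n^{1-\alpha}$ and opens it exactly when $V>t$. Compared with honest execution, this never loses more than $f$. It gains at least $t/2$ when one value exceeds $t$ and all others are at most $t/2$. Since $S(t)=1/n$, for large $n$ that event has probability $(1-2^k/n)^{n-1}$, which tends to $e^{-2^k}$. The expected gain is thus at least $\big(\frac12e^{-2^k}-o(1)\big)n^{1-\alpha}-f$, which is positive for large $n$.
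\end{proof}

\section{Private Channels are Not Enough}\label{sec:private}

In \emph{centralized} $\dra(f)$, the auctioneer relays every message over private channels and can therefore close the commitment phase at different times for different buyers. The separation in \cite{CFK} combines their main theorem with the following result of \cite{FW}. For completeness we verify it, using the adaptive reserve deviation described in \cite[\S5]{CFK}.

\begin{proposition}[Two-buyer case of Theorem 4.4 in \cite{FW}]
For every $\alpha\in(0,1)$ and $f\ge0$, centralized $\dra(f)$ is not credible for two buyers with values drawn from $D_\alpha$.
\end{proposition}

\begin{proof}
Let $\delta=f+1$. The auctioneer relays both commitments, closes the phase for buyer 1 only, and learns $a=v_1$. If $2S(a+\delta)\le S(a)$, the auctioneer continues honestly. Otherwise, buyer 2 alone is sent a commitment to the false bid $a+\delta$, which is later withheld exactly when $a<v_2\le a+\delta$. Each buyer sees a valid execution in which the higher real bid wins, so the deviation is safe.

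Ties have probability zero. The false bid changes the revenue by $0$ if $v_2<a$, by $-f$ if $a<v_2<a+\delta$, and by $\delta$ if $v_2>a+\delta$. Whenever it is sent, the expected gain given $a$ is therefore
\[
\delta S(a+\delta)-f\big(S(a)-S(a+\delta)\big)\ge\delta\big(2S(a+\delta)-S(a)\big)>0.
\]
It is sent with positive probability, because $S(a+\delta)/S(a)\to1$ as $a\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Public broadcast forces the auctioneer to choose false bids before learning any value. A highest false bid below the collateral is then no better than a reserve price. One above the collateral gives up all revenue outside a tail event, and for regular values with finite mean a large collateral makes that trade unprofitable. Our proof compares all buyers with a single threshold $t$. We leave open whether an equally short argument covers the non-identical buyers and matroid constraints of \cite{GZ}.

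\end{document}
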